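\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\act}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\reals}{\kw{real}}
\newcommand{\roll}{\mathsf{roll}}
\newcommand{\unroll}{\mathsf{unroll}}
\newcommand{\inl}{\mathsf{inl}}
\newcommand{\inr}{\mathsf{inr}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\dk}{\mathfrak{d}^{k}}

\begin{document}
\title{Truncation of Recursive Types and\\ Dual Numbers Automatic Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truncation of Recursive Types and Dual Numbers AD}
\institute{}
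\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Lucatelli Nunes and V\'ak\'ar that forward and reverse dual numbers automatic differentiation (AD) is correct in the $\omega$-cpo semantics of a call-by-value language with higher-order functions and arbitrary recursive types. The hypotheses are theirs: input and output types contain no function types, primitives are differentiable on open domains and come with correct derivatives, and the sign test is undefined at zero. The idea is to truncate the program at a finite depth, to apply a simply typed logical relation on germs to the truncation, and to take the limit only at the output type. No recursive equation between relations has to be solved, and no relation has to be closed under limits.
\end{abstract}

\section{Introduction}\label{sec:intro}
Dual numbers automatic differentiation (AD) pairs every real number in a program with a vector of derivatives, and lets each primitive operation update that vector by the chain rule. The rest of the program is left as it is. The method therefore applies to very expressive languages, and it has efficient reverse mode implementations~\cite{SV23}. Proving it correct is harder than defining it, since a program may diverge, branch on real numbers, and store functions in recursive data structures.

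Lucatelli Nunes and V\'ak\'ar~\cite{LNV22,LNV24} proved correctness for a language with all of these features, whose sign test is undefined at $0$. Their theorem assumes that the AD macro $\Dm$ is correct on the primitive operations. It concludes that a program $t$ whose input and output types contain no function types denotes a differentiable partial function, and that $\Dm(t)$ denotes the derivative of that function. Their argument, which replaced a sheaf-theoretic one~\cite{Vak20}, is the simplest earlier proof that we know for this language. It builds an $\omega$-cpo-enriched category of chain-closed relations, lifts the partiality monad to it, shows that recursive types can be interpreted there, and computes the interpretation of the data types.

This paper proves the same statement (Theorem~\ref{thm:main}) without constructing a model of relations. There are two simplifications.

The first concerns recursive types. We replace the program by its truncations, in which $\kw{roll}$ and $\kw{unroll}$ cut values off at depth $n$. For each truncation, a relation defined by plain induction is enough. Recursive types then affect the logical relations argument through one short lemma on changing the depth (Lemma~\ref{lem:depth}).

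The second concerns partiality. Since our relations need not be closed under limits, we are free to use germs at a single input. Two computations are related if both fail at that input, or both return related values. We need neither open covers nor reparametrisations.

Besides the chain rule, we use only the standard properties of the $\omega$-cpo semantics in which the theorem is stated. They are listed in Section~\ref{sec:types}.

\section{Why truncate the program?}\label{sec:why}
A logical relations proof assigns to each type $\tau$ a relation $R_\tau$, which says when a dual value is the derivative of a family of ordinary values. At the type $\nu=\mu\alpha.(\alpha\to\reals)$, one would like $R_\nu$ to be the image under $\roll$ of $R_\nu\to R_\reals$. This is circular, and the right-hand side is not monotone in $R_\nu$. The usual remedy is to restrict to chain-closed relations and to prove an existence theorem for such equations~\cite{Pit96,LNV22}.

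AD correctness asks for less. A data type denotes a discrete order, so the supremum of a chain of partial maps into it is their union. Differentiation is local, so a union of correctly differentiated maps with open domains is correctly differentiated. It therefore suffices to treat a chain of approximations to the program, and \emph{each approximation may have its own relation}.

For lists of reals, our $n$-th approximation gives up when it builds or inspects a list of length at least $n$. For $\nu$, it bounds the nesting of self-applications. In both cases we may unfold the equation for the relation $n$ times and then stop with the empty relation.

\section{Concrete models for recursive types}\label{sec:models}
An $\omega$-cpo is a poset with suprema of increasing sequences; it need not have a least element. A \emph{partial map} $A\pto B$ is a continuous function $A\to B_\bot$, where the adjoined least element $\bot$ means ``undefined''. Partial maps form an $\omega$-cpo under the pointwise order, whose least element we also write as $\bot$. Composition is continuous. Throughout, an application or tuple with an undefined argument is undefined.

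\subsection{Types and their interpretation}\label{sec:types}
The types are
\[
\tau,\sigma,\rho ::= \reals\mid\kw0\mid\kw1\mid\tau\sqcup\sigma\mid\tau\times\sigma\mid\tau\to\sigma\mid\alpha\mid\mu\alpha.\tau .
\]
We let $\star$ range over $\sqcup,\times,\to$. The letter $\nu$ stands for a closed type $\mu\alpha.\tau$, and $\hat\nu$ for its unfolding $\tau[\nu/\alpha]$.

Fix a set $X$, discretely ordered. The standard semantics gives each closed type an $\omega$-cpo $\sem\tau_X$. It interprets $\reals,\kw0,\kw1$ as $X$, the empty set and a singleton, and $\sqcup,\times,\to$ as disjoint union, product and the space of partial maps. It interprets $\nu$ as the bilimit of the usual chain of embedding-projection pairs, which comes with an order isomorphism $\roll:\sem{\hat\nu}_X\to\sem\nu_X$ with inverse $\unroll$. The binary type formers act on partial endomaps by
\begin{gather*}
(d\sqcup e)(\inl\,a)=\inl(d\,a),\qquad (d\sqcup e)(\inr\,b)=\inr(e\,b),\\
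(d\times e)(a,b)=(d\,a,e\,b),\qquad (d\to e)(f)=e\circ f\circ d .
\end{gather*}

A type $\tau$ with free variables among $\alpha_1,\dots,\alpha_r$ denotes a locally continuous functor on partial maps, with one contravariant and one covariant argument for each variable. Let $\ov\rho$ be a list of $r$ closed types, and let $e_i$ be a partial endomap of $\sem{\rho_i}_X$. Putting $e_i$ in both arguments for $\alpha_i$ gives a partial endomap $\tau\act{\ov e}$ of $\sem{\tau[\ov\rho]}_X$. We use the following standard properties of this construction~\cite{SP82,FP94,Fio96}.
\begin{description}
\item[(M1)] $\alpha_i\act{\ov e}=e_i$ and $(\tau\star\sigma)\act{\ov e}=\tau\act{\ov e}\star\sigma\act{\ov e}$. For $\tau\in\{\reals,\kw0,\kw1\}$ we have $\tau\act{\ov e}=\id$.
\item[(M2)] (Functoriality.) The operation $\tau\act{-}$ is continuous, $\tau\act{\ov\id}=\id$, and $\tau\act{\ov d}\circ\tau\act{\ov e}\circ\tau\act{\ov d}=\tau\act{\ov{d\circ e\circ d}}$.
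\item[(M3)] For $\tau=\mu\beta.\sigma$, put $\Phi_{\ov e}(h)=\roll\circ\sigma\act{\ov e,h}\circ\unroll$. Then $\tau\act{\ov e}$ is a fixed point of $\Phi_{\ov e}$ (naturality of $\roll$), and $\bigsqcup_j\Phi_{\ov\id}^{\,j}(\bot)=\id$ (minimal invariance, which characterises the bilimit).
\end{description}

\subsection{Finite depth projections}
``Induction on $(n,\tau)$'' will mean lexicographic induction, first on $n\in\NN$ and then on the size of the closed type $\tau$. In this way we define partial endomaps $\pi^n_\tau$ of $\sem\tau_X$. They are the identity at $\reals,\kw0,\kw1$, and
\begin{equation}\label{eq:pi}
\pi^n_{\tau\star\sigma}=\pi^n_\tau\star\pi^n_\sigma,\qquad
\pi^0_\nu=\bot,\qquad
\pi^{n+1}_\nu=\roll\circ\pi^n_{\hat\nu}\circ\unroll .
\end{equation}
The following is a familiar form of minimal invariance. We include a proof that covers nested recursive types.

\begin{lemma}\label{lem:pi}
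For every closed type $\tau$, the maps $\pi^n_\tau$ increase with $n$ and have supremum $\id$.
\end{lemma}
\begin{proof}
Induction on $(n,\tau)$ gives $\pi^n_\tau\le\pi^{n+1}_\tau$. Put $\pi_\tau=\bigsqcup_n\pi^n_\tau$. By continuity, $\pi_{\tau\star\sigma}=\pi_\tau\star\pi_\sigma$ and $\pi_\nu=\roll\circ\pi_{\hat\nu}\circ\unroll$.

The map $\Phi_{\ov e}$ of (M3) has only one fixed point. Indeed, let $h=\Phi_{\ov e}(h)$ and $d_j=\Phi_{\ov\id}^{\,j}(\bot)$. By (M2), $d_{j+1}\circ h\circ d_{j+1}=\Phi_{\ov e}(d_j\circ h\circ d_j)$. Hence $h=\bigsqcup_j d_j\circ h\circ d_j=\bigsqcup_j\Phi_{\ov e}^{\,j}(\bot)$.

We now show, by induction on the open type $\tau$, that $\pi_{\tau[\ov\rho]}=\tau\act{\ov{\pi_\rho}}$ for all closed $\ov\rho$. By (M1), only $\tau=\mu\beta.\sigma$ needs an argument. In that case $\nu=\tau[\ov\rho]$ has the unfolding $\sigma[\ov\rho,\nu]$, so the hypothesis for $\sigma$ gives
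\[
\pi_\nu=\roll\circ\sigma\act{\ov{\pi_\rho},\pi_\nu}\circ\unroll=\Phi_{\ov{\pi_\rho}}(\pi_\nu).
\]
By uniqueness and (M3), $\pi_\nu=\tau\act{\ov{\pi_\rho}}$. Finally, for closed $\tau$ we take the empty list $\ov\rho$ and obtain $\pi_\tau=\id$ from (M2).\qed
\end{proof}

\section{Syntax and AD macro}\label{sec:syntax}
We recall the languages and the macro of~\cite{LNV22}.

\subsection{Source language}
The terms are
\begin{align*}
t,s ::={}& x\mid\lambda x.t\mid c(t_1,\dots,t_r)\mid\kw{let}\ x=t\ \kw{in}\ s\mid\kw{case}\ t\ \kw{of}\ \langle x,y\rangle\to s\\
&\mid\kw{case}\ t\ \kw{of}\ \{\kw{inl}\,x\to s_1\mid\kw{inr}\,x\to s_2\}\mid\kw{case}\ t\ \kw{of}\ \{\,\},
\end{align*}
with the usual typing rules. Here $c$ ranges over the \emph{strict formers}, which begin by evaluating all their arguments:
\begin{itemize}
\item the primitive operations $\op$, each taking some number $r\ge0$ of reals to a real (for $r=0$ these are the constants), and $\kw{sign}$, from $\reals$ to $\kw1\sqcup\kw1$;
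\item the empty tuple $\langle\,\rangle$, pairing, $\kw{inl}$, $\kw{inr}$, and function application;
\item $\kw{roll}$, from $\hat\nu$ to $\nu$, and $\kw{unroll}$, from $\nu$ to $\hat\nu$, for every $\nu$.
\end{itemize}
Matching $t$ against $\kw{roll}\,x$ is expressed by $\kw{let}\ x=\kw{unroll}\,t\ \kw{in}\ s$. Term recursion and iteration are definable from recursive types. The type grammar has no quantifiers, so a polymorphic term stands for its closed instances. We regard each term as given with a typing derivation in which all types are closed.

\subsection{Target language and code transformation}
The target language adds a type $\kw{vect}$, with zero, addition, scalar multiplication $*$, basis vectors and coordinate projections. For each $r$-ary $\op$ and $1\le j\le r$, a term $\partial_j\op(x_1,\dots,x_r)$ of type $\reals$ is given. The macro is defined by $\Dm(\reals)=\reals\times\kw{vect}$, by $\Dm(\kw{sign}\,t)=\kw{sign}(\kw{fst}\,\Dm(t))$, and by
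\begin{align*}
\Dm(\op(t_1,\dots,t_r))={}&\kw{case}\ \Dm(t_1)\ \kw{of}\ \langle x_1,x_1'\rangle\to\cdots\kw{case}\ \Dm(t_r)\ \kw{of}\ \langle x_r,x_r'\rangle\to\\
&\quad\big\langle\op(\ov x),\ x_1'*\partial_1\op(\ov x)+\dots+x_r'*\partial_r\op(\ov x)\big\rangle ,
\end{align*}
where the bound variables are fresh and the empty sum is zero. It commutes with every other type and term former.

\section{Semantics of the dual numbers macro}\label{sec:semantics}
\subsection{Two interpretations of one language}
An \emph{algebra} is a set $X$ with partial maps $\op_X:X^r\pto X$ and $\kw{sign}_X:X\pto1\sqcup1$. Every other strict former $c$ has its evident meaning $c_X$. A term $\Gamma\vdash t:\sigma$ then denotes a partial map $\sem t_X:\sem\Gamma_X\pto\sem\sigma_X$, where $\sem\Gamma_X$ is the product of the interpretations of the types in $\Gamma$. Omitting the subscript,
\begin{equation}\label{eq:clauses}
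\begin{aligned}
\sem x\gamma&=\gamma(x),\\
\sem{\lambda x.t}\gamma&=\big(a\mapsto\sem t(\gamma,a)\big),\\
\sem{c(t_1,\dots,t_r)}\gamma&=c_X(\sem{t_1}\gamma,\dots,\sem{t_r}\gamma),\\
\sem{\kw{let}\ x=t\ \kw{in}\ s}\gamma&=\sem s(\gamma,\sem t\gamma).
\end{aligned}
\end{equation}
A match on $t$ is undefined if $\sem t\gamma$ is. Otherwise it equals $\sem s(\gamma,a,b)$, $\sem{s_1}(\gamma,a)$ or $\sem{s_2}(\gamma,a)$, according as $\sem t\gamma$ is $(a,b)$, $\inl\,a$ or $\inr\,a$.

The semantics of the source language uses the algebra $\RR$. Here $\op_\RR$ is the partial function that $\op$ implements. The map $\kw{sign}_\RR$ sends negative numbers to the left summand and positive numbers to the right one, and is undefined at $0$.

Fix $k\in\NN\cup\{\infty\}$, where $\RR^\infty$ is the space of finitely supported sequences. The target semantics $\sem-_k$ extends the source semantics by interpreting $\kw{vect}$ as the discretely ordered vector space $\RR^k$. We make $\TT=\RR\times\RR^k$ an algebra by putting $\op_\TT=\sem{\Dm(\op(y_1,\dots,y_r))}_k$ and $\kw{sign}_\TT(a,v)=\kw{sign}_\RR(a)$. Then
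\begin{equation}\label{eq:macro}
\sem{\Dm(\tau)}_k=\sem\tau_\TT\qquad\text{and}\qquad\sem{\Dm(t)}_k=\sem t_\TT ,
\end{equation}
because in each equation the two sides obey the same defining clauses. So we need only compare two interpretations of the source language.

\subsection{Data types}
A \emph{data type} is a closed type in which $\to$ does not occur. It may be recursive, and its unfolding is then again a data type. A \emph{shape} is a well-typed finite expression built from holes of type $\reals$ by $\langle\,\rangle$, pairing, $\kw{inl}$, $\kw{inr}$ and $\kw{roll}$. If a shape $S$ of type $\tau$ has $|S|$ holes, filling them from left to right with $\ov a\in X^{|S|}$ gives an element $S[\ov a]\in\sem\tau_X$.

\begin{lemma}\label{lem:data}
For a data type $\tau$, the order on $\sem\tau_X$ is discrete, and filling holes is a bijection $\coprod_S X^{|S|}\to\sem\tau_X$, where $S$ ranges over the shapes of type $\tau$.
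\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pi}, each element lies in the domain of some $\pi^n_\tau$. By \eqref{eq:pi} and induction on $(n,\tau)$, each element of that domain has the form $S[\ov a]$. By induction on $S$, the inequality $S[\ov a]\le S'[\ov b]$ forces $S=S'$ and $\ov a=\ov b$, since $X$ is discrete, distinct summands are incomparable, and $\roll$ is an order isomorphism.\qed
\end{proof}

Thus $\sem\tau_\RR$ is a countable disjoint union of spaces $\RR^{|S|}$, and $\sem\tau_\TT$ is the corresponding union of the sets $\TT^{|S|}$. This is the decomposition into sums of products in terms of which~\cite{LNV22} states correctness.

\subsection{Derivatives of partial functions}
\begin{definition}[Derivative]\label{def:derivative}
A partial function $h:\coprod_i\RR^{N_i}\pto\coprod_j\RR^{M_j}$ is \emph{differentiable} if the preimage of each summand is open and $h$ is differentiable on it. Its \emph{derivative} $\dk(h):\coprod_i\TT^{N_i}\pto\coprod_j\TT^{M_j}$ acts as follows on an element $((p_1,w_1),\dots,(p_N,w_N))$ of a summand $\TT^N$. If $h$ is undefined at the point $p$ of the corresponding summand $\RR^N$, the result is undefined. Otherwise $h$ has components $h_1,\dots,h_M$ near $p$, with values in one summand $\RR^M$, and the result is the element
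\[
\Big(h_j(p),\ \sum_{i=1}^N\partial_ih_j(p)\,w_i\Big)_{j=1}^{M}
\]
of the corresponding summand $\TT^M$.
\end{definition}

This is the interleaved derivative of~\cite{LNV22}, written in coordinates. The macro is \emph{sound for primitives} if each $\op_\RR$ is differentiable and $\op_\TT=\dk(\op_\RR)$. This holds whenever each $\op_\RR$ is differentiable on an open domain and the terms $\partial_j\op$ denote its partial derivatives. \emph{We assume soundness for primitives from now on.}

\section{Truncated programs}\label{sec:truncation}
For $n\in\NN$, define $\sem t^n_X:\sem\Gamma_X\pto\sem\sigma_X$ by the same clauses as $\sem t_X$, with each $c_X$ replaced by $c^n_X$. Here, at each recursive type $\nu$,
\begin{equation}\label{eq:trunc}
\kw{roll}^n_X=\pi^n_\nu\circ\roll,\qquad\kw{unroll}^n_X=\unroll\circ\pi^n_\nu ,
\end{equation}
and $c^n_X=c_X$ for all other strict formers. The interpretation of types does not change. Neither does $\op_\TT$, even if the terms $\partial_j\op$ use recursive types.

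\begin{lemma}\label{lem:approx}
For every term $t$, the maps $\sem t^n_X$ increase with $n$ and have supremum $\sem t_X$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pi}, the maps $c^n_X$ increase to $c_X$. Each semantic clause is jointly continuous in $c_X$ and the denotations of the immediate subterms. The claim follows by induction on $t$.\qed
\end{proof}

\section{Logical relations at a single point}\label{sec:relations}
Fix $N\in\NN$, a point $p\in\RR^N$ and vectors $w_1,\dots,w_N\in\RR^k$. For a set $A$, let $A^*$ be the set of \emph{germs} at $p$: arbitrary functions from a neighbourhood of $p$ to $A$, two being identified if they agree near $p$. A germ $a$ has a value $a(p)$. We pair, apply and compose germs pointwise, and regard elements of $A$ as constant germs.

A \emph{relation} between $\omega$-cpos $A$ and $B$ is any subset $R\subseteq A^*\times B$. It gives a relation between $A_\bot$ and $B_\bot$, namely
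\[
R_\bot=R\ \cup\ \{(a,\bot)\mid a\in(A_\bot)^*,\ a(p)=\bot\}.
\]
We say that the pairs in the second set \emph{fail}. So a pair in $R_\bot$ either fails, in which case nothing is required of $a$ away from $p$, or lies in $R$, in which case $a$ is defined on a whole neighbourhood of $p$. Relations are combined by
\begin{align*}
Q\sqcup R&=\{(\inl\,a,\inl\,b)\mid(a,b)\in Q\}\cup\{(\inr\,a,\inr\,b)\mid(a,b)\in R\},\\
Q\times R&=\{((a,a'),(b,b'))\mid(a,b)\in Q,\ (a',b')\in R\},\\
Q\to R&=\{(f,g)\mid(f(a),g(b))\in R_\bot\text{ for all }(a,b)\in Q\}.
\end{align*}
In the last line, $f$ is a germ of partial maps and $g$ is a partial map. Related maps compose:
\begin{equation}\label{eq:compose}
(f,g)\in P\to Q,\quad(f',g')\in Q\to R\quad\Longrightarrow\quad(f'\circ f,\ g'\circ g)\in P\to R .
\end{equation}
Indeed, let $(a,b)\in P$. If $(f(a),g(b))$ fails, so does its image under $(f',g')$. Otherwise it lies in $Q$, and the second hypothesis applies.

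\begin{definition}[Relations of depth $n$]
We define relations $R^n_\tau$ between $\sem\tau_\RR$ and $\sem\tau_\TT$ by induction on $(n,\tau)$. For every $n$, the relation $R^n_\reals$ is
\[
R_\reals=\Big\{\Big(a,\ \big(a(p),\textstyle\sum_i\partial_ia(p)\,w_i\big)\Big)\ \Big|\ a\in\RR^*\text{ is differentiable at }p\Big\}.
\]
The relation $R^n_{\kw0}$ is empty, $R^n_{\kw1}$ consists of the only possible pair, and
\[
R^n_{\tau\star\sigma}=R^n_\tau\star R^n_\sigma,\qquad R^0_\nu=\emptyset,\qquad
R^{n+1}_\nu=\{(\roll\,a,\roll\,b)\mid(a,b)\in R^n_{\hat\nu}\}.
\]
\end{definition}

\subsection{Changing the depth}
The maps $\roll$ and $\unroll$ shift the depth by one, and the projections let us shift it back. Below, each of $\pi^l_\tau$, $\roll$ and $\unroll$ also denotes the pair formed by its versions over $\RR$ and over $\TT$. By definition,
\begin{equation}\label{eq:roll}
\roll\in R^n_{\hat\nu}\to R^{n+1}_\nu,\qquad\unroll\in R^{n+1}_\nu\to R^n_{\hat\nu}.
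\end{equation}

\begin{lemma}\label{lem:depth}
If $l\le m$ and $l\le n$, then $\pi^l_\tau\in R^m_\tau\to R^n_\tau$ for every closed type $\tau$.
\end{lemma}
\begin{proof}
We use induction on $(l,\tau)$, for all $m,n\ge l$ at once. At $\reals,\kw0,\kw1$, the map is the identity and the two relations coincide. At a sum, apply the hypothesis in the summand where the given pair lies. At a product, apply it to both components; the result fails if either component fails, and is related otherwise.

At $\tau\to\sigma$, let $(f,g)\in R^m_\tau\to R^m_\sigma$. The hypothesis is symmetric in $m$ and $n$, so it gives both $\pi^l_\tau\in R^n_\tau\to R^m_\tau$ and $\pi^l_\sigma\in R^m_\sigma\to R^n_\sigma$. By \eqref{eq:compose},
\[
(\pi^l_\sigma\circ f\circ\pi^l_\tau,\ \pi^l_\sigma\circ g\circ\pi^l_\tau)\in R^n_\tau\to R^n_\sigma .
\]

At $\nu$, the map $\pi^0_\nu$ always fails. For $l>0$, the map $\pi^l_\nu$ is the composite
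\[
R^m_\nu\xrightarrow{\ \unroll\ }R^{m-1}_{\hat\nu}\xrightarrow{\ \pi^{l-1}_{\hat\nu}\ }R^{n-1}_{\hat\nu}\xrightarrow{\ \roll\ }R^n_\nu ,
\]
and we conclude by \eqref{eq:roll}, the hypothesis and \eqref{eq:compose}.\qed
\end{proof}

\subsection{The fundamental lemma}
From here on the argument is the one for a simply typed language, with $n$ fixed.

\begin{lemma}\label{lem:formers}
Let $c$ be a strict former with argument types $\tau_1,\dots,\tau_r$ and result type $\sigma$. If $(a_j,b_j)\in R^n_{\tau_j}$ for all $j$, then $(c^n_\RR(\ov a),c^n_\TT(\ov b))\in(R^n_\sigma)_\bot$.
\end{lemma}
\begin{proof}
For $\langle\,\rangle$, pairing, the injections and application, this is the definition of the relations. The truncated $\kw{roll}$ and $\kw{unroll}$ of \eqref{eq:trunc} are the composites
\[
R^n_{\hat\nu}\xrightarrow{\ \roll\ }R^{n+1}_\nu\xrightarrow{\ \pi^n_\nu\ }R^n_\nu
\qquad\text{and}\qquad
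R^n_\nu\xrightarrow{\ \pi^n_\nu\ }R^{n+1}_\nu\xrightarrow{\ \unroll\ }R^n_{\hat\nu},
\]
so \eqref{eq:roll}, Lemma~\ref{lem:depth} and \eqref{eq:compose} apply.

For $\kw{sign}$ and $\op$, each $a_j$ is differentiable, hence continuous, at $p$, and the first component of $b_j$ is $q_j=a_j(p)$. If $q=(q_1,\dots,q_r)$ is outside the domain of $c_\RR$, then $c_\TT(\ov b)$ is undefined too, and the pair fails. Suppose that $q$ is in the domain. For $\kw{sign}$, the germ $a_1$ then has the sign of $q_1\neq0$ throughout a neighbourhood of $p$, as required. For $\op$, the domain is open, so $a=\op_\RR(\ov a)$ is defined near $p$. By the chain rule, $a$ is differentiable at $p$ and
\[
\sum_i\partial_ia(p)\,w_i=\sum_j\partial_j\op_\RR(q)\sum_i\partial_ia_j(p)\,w_i .
\]
The right-hand side is the second component of $\dk(\op_\RR)(\ov b)=\op_\TT(\ov b)$, whose first component is $a(p)$. So $(a,\op_\TT(\ov b))\in R_\reals$.\qed
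\end{proof}

For a context $\Gamma$, let $R^n_\Gamma$ be the product of the relations at its types.

\begin{lemma}\label{lem:fundamental}
If $\Gamma\vdash t:\sigma$ and $(\gamma,\delta)\in R^n_\Gamma$, then $(\sem t^n_\RR\gamma,\ \sem t^n_\TT\delta)\in(R^n_\sigma)_\bot$.
\end{lemma}
\begin{proof}
We use induction on $t$. The case of a variable is immediate. For $\lambda x.s$ of type $\tau\to\rho$, each $(a,b)\in R^n_\tau$ gives related environments $(\gamma,a)$ and $(\delta,b)$. The hypothesis for $s$ at these environments says exactly that the two abstractions are related by $R^n_\tau\to R^n_\rho$.

Every other term first evaluates some subterms: the arguments of a strict former, the bound term of a $\kw{let}$, or the term being matched. Apply the hypothesis to these. If one of the resulting pairs fails, then so does the pair for the whole term. Otherwise they are all pairs of related values. For a strict former we conclude by Lemma~\ref{lem:formers}. For a $\kw{let}$ or a product match, the extended environments are related, and we apply the hypothesis to the body. For a sum match, related values lie in the same summand. The same branch is therefore taken near $p$ over $\RR$ as over $\TT$, in related environments, and we apply the hypothesis to that branch. For the empty match there are no related values, since $R^n_{\kw0}=\emptyset$.\qed
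\end{proof}

\section{AD correctness from truncation}\label{sec:correctness}
At data types, being related means having the same shape and related entries.

\begin{lemma}\label{lem:shapes}
Let $\tau$ be a data type. Every pair in $R^n_\tau$ has the form $(S[\ov a],S[\ov b])$, with $S$ a shape of type $\tau$ and all $(a_j,b_j)\in R_\reals$. Conversely, such a pair lies in $R^n_\tau$ whenever $\kw{roll}$ occurs at most $n$ times in $S$.
\end{lemma}
\begin{proof}
The clauses defining $R^n_\tau$ at $\reals$, $\kw1$, products, sums and $\nu$ correspond to a hole, $\langle\,\rangle$, pairing, the injections and $\kw{roll}$, and only the last lowers $n$. The first claim follows by induction on $(n,\tau)$, and the second by induction on $S$.\qed
\end{proof}

We can now prove the main theorem of~\cite{LNV22}.

\begin{theorem}\label{thm:main}
Let $k\in\NN\cup\{\infty\}$, interpret $\kw{vect}$ as $\RR^k$, and suppose that $\Dm$ is sound for primitives. If $x:\tau\vdash t:\sigma$ is a source program and $\tau,\sigma$ are (possibly recursive) data types, then $\sem t_\RR$ is differentiable and
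\[
\sem{\Dm(t)}_k=\dk(\sem t_\RR).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:macro}, the left-hand side is $\sem t_\TT$. By Lemma~\ref{lem:data}, an arbitrary input to it has the form $b=S[(p_1,w_1),\dots,(p_N,w_N)]$. Use these $p$ and $w_i$ in Section~\ref{sec:relations}, and let $a$ be the germ at $p$ of $\xi\mapsto S[\xi]$. The germ of the $i$-th coordinate function is related to $(p_i,w_i)$. So $(a,b)\in R^n_\tau$ for all large $n$, by Lemma~\ref{lem:shapes}.

Suppose that at least one of $\sem t_\RR(S[p])$ and $\sem t_\TT(b)$ is defined. By Lemma~\ref{lem:approx}, its $n$-th truncation is defined for all large $n$. For such $n$, the pair $(\sem t^n_\RR(a),\sem t^n_\TT(b))$ does not fail, so it lies in $R^n_\sigma$ by Lemma~\ref{lem:fundamental}. Since $\sem\sigma_X$ is discrete and $\sem t^n_X\le\sem t_X$, the two maps agree wherever the first is defined. Hence
\[
(\sem t_\RR(a),\ \sem t_\TT(b))\in R^n_\sigma .
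\]
By Lemma~\ref{lem:shapes}, there are a shape $S'$ and real functions $h_1,\dots,h_M$, defined near $p$ and differentiable at $p$, such that
\begin{align*}
\sem t_\RR(S[\xi])&=S'[h_1(\xi),\dots,h_M(\xi)]\qquad\text{for all $\xi$ near $p$},\\
\sem t_\TT(b)&=S'\Big[\big(h_j(p),\textstyle\sum_i\partial_ih_j(p)\,w_i\big)_{j=1}^M\Big].
\end{align*}

As $S$ and $p$ were arbitrary, the first line shows that the preimage under $\sem t_\RR$ of each summand is open, and that $\sem t_\RR$ is differentiable at each of its points. The second line is the required equation at $b$. In the remaining case, $\sem t_\RR(S[p])$ and $\sem t_\TT(b)$ are both undefined, and so both sides of the equation are undefined at $b$.\qed
\end{proof}

\section{Forward and reverse mode}\label{sec:modes}
As in~\cite{LNV22}, the two modes of AD are two choices of $k$. Let $t$ be as in Theorem~\ref{thm:main}, and suppose that $\sem t_\RR$ is defined at $S[p]$, with components $h=(h_1,\dots,h_M)$ near $p$.

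\subsection{Forward mode ($k=1$)}
The numbers $w_i$ form a tangent vector $w\in\RR^N$. On the input $S[(p_i,w_i)_i]$, the program $\Dm(t)$ returns $h(p)$ interleaved with the directional derivative $h'(p)w$.

\subsection{Reverse mode ($k=\infty$)}
Take $w_i$ to be the $i$-th basis vector of $\RR^\infty$. The $j$-th entry of the output is then $h_j(p)$ together with the gradient of $h_j$ at $p$, padded with zeros. These gradients are the columns of the transposed derivative $h'(p)^t$.

\section{Final remarks}\label{sec:final}
In~\cite{LNV22}, recursive types are handled by interpreting them in a subscone. This requires the subscone to be cocomplete and enriched cartesian closed, a monad lifting with suitable properties, and a forgetful functor that preserves the solutions of domain equations. Here those steps are replaced by Lemmas~\ref{lem:pi}, \ref{lem:approx} and~\ref{lem:depth}, of which only the last mentions relations. No supremum is taken anywhere in Section~\ref{sec:relations}. The computation of the image of recursive data types is replaced by Lemmas~\ref{lem:data} and~\ref{lem:shapes}.

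We have reproved the correctness theorem, and not the general categorical results of~\cite{LNV22,LNV24} that lead to it. Those provide a relation at every type that is preserved by the untruncated programs, and they apply to other models. Our passage to the limit uses that the output type is discretely ordered, which is always so in the correctness theorem.

\section{Related Work}\label{sec:related}
The language, the macro and the statement of Theorem~\ref{thm:main} are due to Lucatelli Nunes and V\'ak\'ar~\cite{LNV22}. Their extended paper~\cite{LNV24}, which is also the account of dual numbers AD in the recent thesis~\cite{LN26}, describes their relations in elementary terms, but obtains them at recursive types from the categorical construction. V\'ak\'ar~\cite{Vak20} had earlier treated forward mode for recursive types by combining diffeological spaces with $\omega$-cpos. The idea of relating parametrised families of values to their derivatives comes from work on simply typed languages by Huot, Staton and V\'ak\'ar~\cite{HSV20} and by Barthe et al.~\cite{BCDG20}. Our $R_\reals$ is a version of their relations at a single point.

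Abadi and Plotkin~\cite{AP20} leave tests undefined on their boundaries and differentiate first-order recursive definitions through their approximants. Mazza and Pagani~\cite{MP21} reduce the correctness of AD for PCF, near a suitable input, to the simply typed case by means of operational traces. This is the AD argument closest in spirit to ours. It does not cover recursive types, and it leads to an almost-everywhere result for total conditionals, which we do not address. Huot et al.~\cite{HLMS23} study such conditionals denotationally.

Our tools for recursive types also have clear precedents. Inserting projections into a term and recovering its denotation as a supremum, as in Lemma~\ref{lem:approx}, goes back to the work of Hyland~\cite{Hyl76} and Wadsworth~\cite{Wad76} on Scott's $D_\infty$. Reynolds~\cite{Rey74} constructs relations along the stages of a bilimit. Pitts~\cite{Pit96} derives their existence from minimal invariance, and Birkedal and Harper~\cite{BH99} do so syntactically. Lemma~\ref{lem:depth} is a finite counterpart of the step in Pitts's proof where the projections carry one candidate relation into the other. Unfolding types $n$ times and converting between depths is central to the approximate back-translations of Devriese et al.~\cite{DPPK17,DMP24}, who use it with step-indexed relations to prove full abstraction. Siek et al.~\cite{SHCS26} recently verified closure conversion with a relation defined by recursion on the depth of finite approximants. Our index resembles a step index~\cite{AM01,Ahm06}, but it stays fixed in the fundamental lemma, and the relation at function types does not quantify over smaller indices.

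What we add is the observation that, for AD correctness, truncated programs and relations of finite depth on germs already suffice, so that the limiting relation never has to be built.

\begin{thebibliography}{99}
\bibitem{AP20} Abadi, M., Plotkin, G.D.: A simple differentiable programming language. Proc. ACM Program. Lang. \textbf{4}(POPL) (2020). arXiv:1911.04523

\bibitem{Ahm06} Ahmed, A.: Step-indexed syntactic logical relations for recursive and quantified types. In: ESOP (2006)

\bibitem{AM01} Appel, A.W., McAllester, D.: An indexed model of recursive types for foundational proof-carrying code. ACM Trans. Program. Lang. Syst. \textbf{23}(5) (2001)

\bibitem{BCDG20} Barthe, G., Crubill\'e, R., Dal Lago, U., Gavazzo, F.: On the versatility of open logical relations: continuity, automatic differentiation, and a containment theorem. In: ESOP (2020)

\bibitem{BH99} Birkedal, L., Harper, R.: Relational interpretations of recursive types in an operational setting. Inf. Comput. \textbf{155} (1999)

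\bibitem{DMP24} Devriese, D., Martin, E.M., Patrignani, M.: On the semantic expressiveness of iso- and equi-recursive types. Log. Methods Comput. Sci. \textbf{20}(4), 14:1--14:45 (2024). arXiv:2010.10859

\bibitem{DPPK17} Devriese, D., Patrignani, M., Piessens, F., Keuchel, S.: Modular, fully-abstract compilation by approximate back-translation. Log. Methods Comput. Sci. \textbf{13}(4) (2017). arXiv:1703.09988

\bibitem{Fio96} Fiore, M.P.: Axiomatic Domain Theory in Categories of Partial Maps. Cambridge University Press (1996)

\bibitem{FP94} Fiore, M.P., Plotkin, G.D.: An axiomatisation of computationally adequate domain theoretic models of FPC. In: LICS (1994)

\bibitem{HLMS23} Huot, M., Lew, A.K., Mansinghka, V.K., Staton, S.: $\omega$PAP spaces: reasoning denotationally about higher-order, recursive probabilistic and differentiable programs. In: LICS (2023). arXiv:2302.10636

\bibitem{HSV20} Huot, M., Staton, S., V\'ak\'ar, M.: Correctness of automatic differentiation via diffeologies and categorical gluing. In: FoSSaCS (2020). arXiv:2001.02209

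\bibitem{Hyl76} Hyland, M.: A syntactic characterization of the equality in some models for the lambda calculus. J. London Math. Soc. (2) \textbf{12} (1976)

\bibitem{LN26} Lucatelli Nunes, F.: Freely generated categorical structures and automatic differentiation. Ph.D. thesis, Utrecht University (2026). Introduction and conclusion: arXiv:2609.40046

\bibitem{LNV22} Lucatelli Nunes, F., V\'ak\'ar, M.: Logical relations for partial features and automatic differentiation correctness (2022). arXiv:2210.08530

\bibitem{LNV24} Lucatelli Nunes, F., V\'ak\'ar, M.: Automatic differentiation for ML-family languages: correctness via logical relations. Math. Struct. Comput. Sci. (2024). arXiv:2210.07724

\bibitem{MP21} Mazza, D., Pagani, M.: Automatic differentiation in PCF. Proc. ACM Program. Lang. \textbf{5}(POPL), article 28 (2021). arXiv:2011.03335

\bibitem{Pit96} Pitts, A.M.: Relational properties of domains. Inf. Comput. \textbf{127}(2), 66--90 (1996)

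\bibitem{Rey74} Reynolds, J.C.: On the relation between direct and continuation semantics. In: ICALP (1974)

\bibitem{SHCS26} Siek, J.G., Heimerdinger, M., Chen, T., Shetty, D.: Denotational results in compiler correctness and comparisons with operational approaches (2026). arXiv:2611.31724

\bibitem{SV23} Smeding, T., V\'ak\'ar, M.: Efficient dual-numbers reverse AD via well-known program transformations. Proc. ACM Program. Lang. \textbf{7}(POPL) (2023)

\bibitem{SP82} Smyth, M.B., Plotkin, G.D.: The category-theoretic solution of recursive domain equations. SIAM J. Comput. \textbf{11}(4), 761--783 (1982)

\bibitem{Vak20} V\'ak\'ar, M.: Denotational correctness of forward-mode automatic differentiation for iteration and recursion (2020). arXiv:2007.05282

\bibitem{Wad76} Wadsworth, C.P.: The relation between computational and denotational properties for Scott's $D_\infty$-models of the lambda-calculus. SIAM J. Comput. \textbf{5}(3) (1976)
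\end{thebibliography}
\end{document}
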